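# Stackelberg Equilibria of the Permuted Matching Game: 9/10-Hardness under Randomized Reductions and a (6/25 − ε)-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Permuted Matching game, a leader and a follower each choose a matching of a multigraph. Both players can compute best responses efficiently. Nevertheless, Blum, Haghtalab, Hajiaghayi and Seddighin proved that the leader's Stackelberg payoff is NP-hard to approximate within some unspecified constant factor. They also gave a $(1/12-\epsilon)$-approximation.

We improve both bounds. Unless NP = ZPP, the game has no polynomial time $9/10$-approximation, even on 16-regular bipartite multigraphs. On the other hand, a $(6/25-\epsilon)$-approximation can be computed in polynomial time on every multigraph. We also consider the variant in which both players must choose perfect matchings. Best responses remain easy, but no constant factor is achievable unless P = NP.

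## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower answers with a best response. When the payoff matrices are given explicitly, an optimal announcement can be found by linear programming [CS06]. In many applications, however, strategies are combinatorial objects such as paths or matchings, and the matrices are too large to write down.

For zero-sum games with bilinear payoffs, this size is not an obstacle as long as linear functions can be optimized over each player's strategies [ADH+16]. Blum, Haghtalab, Hajiaghayi and Seddighin [BHHS19] showed that general-sum games behave differently. Their example is the Permuted Matching game, given by a multigraph and a permutation $\pi$ of its edges. If the leader and follower play matchings $M_L$ and $M_F$, their payoffs are
$$\mathsf U_L(M_L,M_F)=|M_L\cap\pi(M_F)|,\qquad \mathsf U_F(M_L,M_F)=|M_L\cap M_F|. \tag{1}$$

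Their main hardness theorem says that computing a Stackelberg equilibrium of this game is APX-hard. The proof divides the unspecified gap of 3-dimensional matching by 13, so it does not rule out, for example, a $0.999$-approximation. Their algorithm secures about one twelfth of the optimum. We ask how much of the equilibrium payoff an efficient leader must give up.

### 1.1 Our Results and Contributions

**Hardness of approximation.** Our main result, Theorem 3, shows that it is NP-hard under randomized reductions to distinguish the following two cases for a 16-regular bipartite multigraph on $n$ vertices:

- A pure commitment earns at least $(1-\epsilon)\,n/2$.
- No mixed commitment earns more than $\gamma\, n/2$, where $\gamma<9/10$ is an absolute constant.

Hence there is no polynomial time $9/10$-approximation unless NP = ZPP. Unlike the reduction of [BHHS19], ours is randomized and has completeness $1-\epsilon$ instead of $1$.

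For comparison, Appendix A embeds 4-dimensional matching in the game without loss. With the best constant we know of for that problem [CC06], this gives only $47/48$, under P $\ne$ NP. To go further, we use a permutation with cycles of length seven, indexed by the words of the Hamming code. The resulting gadgets are glued together at random, with no additional edges to enforce consistency. A quadratic inequality then controls what the leader can gain by mixing.

**An approximation algorithm.** Appendix B shows that the leader can always secure $2/5$ of what it would earn with a fully cooperative follower, and that $2/5$ is the best possible constant. The proof is constructive. Together with known algorithms for set packing, it gives a polynomial time $(6/25-\epsilon)$-approximation (Theorem 8). The exact threshold between $6/25$ and $9/10$ remains open.

**Perfect matchings.** Section 4 keeps the payoffs (1) but restricts both players to perfect matchings. This variant is NP-hard to approximate within every constant factor, even on simple bipartite graphs (Theorem 6).

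### 1.2 Related Work

**Existing hardness results.** Optimal commitment is hard in Bayesian games, where strong inapproximability is known [LCM09], and in extensive-form games [LC10]. Caragiannis et al. [CKR+26] recently proved inapproximability of deterministic commitments in an assignment game. For Permuted Matching, we know of no improvement on either bound of [BHHS19].

**Set packing.** Unweighted $k$-set packing has a $(3/(k+1)-\epsilon)$-approximation [Cyg13, FY14], which we use with $k=4$. Hajiaghayi and Mittal [HM26] determined its approximability asymptotically in $k$, improving in particular the hardness result of Lee, Svensson and Thiery [LST25]. These hardness results require large $k$, whereas each unit of payoff in our game involves only four endpoints.

**Randomized reductions to bounded degree.** Berman and Karpinski [BK99] used random matchings to build consistency gadgets. Trevisan [Tre01] reduced degrees by copying variables and sampling constraints. Related sampling arguments appear in [LM24] and [LST25], and the latter also starts from Chan's theorem [Cha16]. Our reduction follows this general approach. Its analysis is a first moment computation of the kind used for random regular graphs [Bol81]. The idea of using soundness against an objective other than the original predicate comes from Austrin and Håstad's notion of uselessness [AH13].

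## 2 Preliminaries

Graphs have no loops. As in [BHHS19], they may have parallel edges unless we call them simple.

For a mixed strategy $X$ of the leader, let $x_e$ be the probability that its matching contains $e$, and write $x(S)=\sum_{e\in S}x_e$. If the follower plays $M$, the expected payoffs are
$$\mathsf U_L(X,M)=x(\pi(M)),\qquad \mathsf U_F(X,M)=x(M).$$
The follower chooses a best response and breaks ties in the leader's favor. The *value* of $X$ is the leader's resulting payoff, and $\mathsf{SE}(G,\pi)$ is the largest value of a mixed strategy.

An *$\alpha$-approximation* is a deterministic algorithm that outputs a strategy of value at least $\alpha\,\mathsf{SE}(G,\pi)$, as a list of matchings with rational probabilities. The value of such a strategy can be computed in polynomial time: find a maximum weight matching for the weights $x_e+\delta x_{\pi(e)}$, with $\delta>0$ sufficiently small.

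## 3 The Permuted Matching Game

We first bound the value of a mixed strategy by a quantity that depends only on the follower's response. Define the *score* of a matching by
$$\mathsf{sc}(M)=|M|+|M\cap\pi(M)|.$$
As in [BHHS19], the starting point is that the follower could imitate the leader.

**Lemma 1.** *If $M$ is a best response to $X$, then $\mathsf U_L(X,M)\le \mathsf{sc}(M)/2$.*

*Proof.* Playing an independent sample of $X$ earns the follower $\sum_e x_e^2$. Hence $x(M)\ge\sum_e x_e^2$. Let $k_e=1_{e\in M}+1_{e\in\pi(M)}$. Then
$$x(\pi(M))\le\sum_e\left(k_ex_e-x_e^2\right)\le\frac14\sum_e k_e^2=\frac{|M|+|\pi(M)|+2|M\cap\pi(M)|}{4}.$$
The claim follows because $|\pi(M)|=|M|$. ∎

### 3.1 Hardness of approximation

Lemma 1 lets us work with the following intermediate problem.

> **Maximum Score Matching**
>
> **Input:** A graph $G$ and a permutation $\pi$ of its edges.
>
> **Output:** A matching $M$ of $G$ that maximizes $\mathsf{sc}(M)$.

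Since $49^9>1.62\cdot10^{15}>1100^5$, we can fix a rational constant $\gamma<9/10$ with
$$49^{2\gamma}>1100. \tag{2}$$

**Lemma 2.** *For every $\epsilon>0$, there is a randomized polynomial time reduction from SAT to pairs $(G,\pi)$, where $G$ is a 16-regular bipartite multigraph on $n$ vertices, with the following properties.*

1. *If the formula is satisfiable, then $G$ always has a matching $M=\pi(M)$ with $|M|\ge(1-\epsilon)n/2$.*
2. *Otherwise, with probability at least $2/3$, every matching of $G$ has score at most $\gamma n$.*

We derive the main theorem first and prove the lemma afterwards.

**Theorem 3.** *For every sufficiently small $\epsilon>0$, it is NP-hard under randomized reductions to distinguish*
$$\mathsf{SE}(G,\pi)\ge(1-\epsilon)\frac n2\qquad\text{from}\qquad \mathsf{SE}(G,\pi)\le\gamma\,\frac n2,$$
*even on 16-regular bipartite multigraphs with $n$ vertices. Unless NP = ZPP, Permuted Matching has no polynomial time $9/10$-approximation on these graphs.*

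*Proof.* Apply Lemma 2. In the first case, the leader commits to $M$. Every best response contains $M$, so the leader earns $|M|\ge(1-\epsilon)n/2$. In the second case, Lemma 1 gives $\mathsf{SE}(G,\pi)\le\gamma n/2$ with probability at least $2/3$. Neither bound depends on how the follower breaks ties.

Now choose $\epsilon$ with $\frac9{10}(1-\epsilon)>\gamma$. Given a $9/10$-approximation, run it on $(G,\pi)$ and accept if its output has value greater than $\gamma n/2$. Satisfiable formulas are always accepted, and the others are rejected with probability at least $2/3$. Thus NP $\subseteq$ coRP, which implies NP = ZPP. ∎

The proof of Lemma 2 needs a hard constraint satisfaction problem and a gadget for its constraints.

**The constraints.** The seven cyclic shifts of $1110100$, together with the zero word, form a 3-dimensional subspace of $\mathbb F_2^{\mathbb Z_7}$. Its orthogonal complement is the Hamming code $H$, which has 16 words. Let $I=\mathbb Z_7\times\{1,2\}$, and define 14 linear forms on $H$ by
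$$\ell_{j,1}(h)=h_j,\qquad \ell_{j,2}(h)=h_j+h_{j+1}.$$

These forms are nonzero and distinct on $H$. To see this, take one form or the sum of two different forms. Its coefficient vector is nonzero, and it either has weight at most three or is supported on two disjoint pairs of consecutive indices. No shift of $1110100$ has either shape.

Consequently, for uniform $h\in H$, any two of the forms are independent uniform bits. In other words,
$$C=\{(\ell_i(h))_{i\in I}:h\in H\}$$
is a *balanced pairwise independent subgroup* of $\mathbb F_2^I$. It has $2^4$ elements and $2^{10}$ cosets.

An instance of Max-$C$ has disjoint sets of Boolean variables $\mathcal V_i$, for $i\in I$, and a list of $m$ constraints. A constraint $c$ specifies a variable $v_{c,i}\in\mathcal V_i$ and a bit $b_{c,i}$ for each $i$. An assignment $f$ satisfies $c$ if the vector
$$z_c(f)=\big(f(v_{c,i})+b_{c,i}\big)_{i\in I}$$
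belongs to $C$. Chan's theorem applies to every balanced pairwise independent subgroup of arity at least three. For our $C$ it reads as follows.

**Theorem 4** (Chan [Cha16]). *For every $\eta>0$, it is NP-hard to distinguish instances of Max-$C$ in which some assignment satisfies at least a $1-\eta$ fraction of the constraints from instances in which every assignment satisfies at most a $2^{-10}+\eta$ fraction.*

Chan's instances are multiplayer games with one player per coordinate, which gives the disjoint sets $\mathcal V_i$. Weights on constraints can be replaced by repetitions, with an arbitrarily small change in $\eta$.

**The gadget.** The gadget has 28 vertices $(i,a)\in I\times\mathbb F_2$, which we call *ports*. For every $j\in\mathbb Z_7$ and $h\in H$, it has an edge $e_{j,h}$ joining
$$\big((j,1),\,\ell_{j,1}(h)\big)\quad\text{and}\quad\big((j,2),\,\ell_{j,2}(h)\big).$$
We set $\pi(e_{j,h})=e_{j+1,h}$. For each *position* $j$, the edges $e_{j,h}$ form a copy of $K_{2,2}$ with every edge repeated four times. In particular, every port has degree eight.

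For a set $U$ of ports, let $s(U)$ be the largest score of a matching of the gadget whose endpoints all lie in $U$. The only numerical estimate we need is the following, which is proved at the end of this section.

**Lemma 5.** *Let $\varphi=1/41$. Then*
$$Z:=2^{-14}\sum_{U\subseteq I\times\mathbb F_2}\varphi^{|U|-14}\,49^{s(U)}\le1093^7.$$

*Proof of Lemma 2.* Start from Theorem 4 with $\eta=\min\{\epsilon,2^{-15}\}$, and discard variables that occur in no constraint. By repeating the entire list of constraints, we may assume that $m$ exceeds any given constant and that there are at most $\sqrt m$ variables.

*Construction.* Take one copy of the gadget for each constraint $c$. The two ports $(i,0)$ and $(i,1)$ of this copy form a *slot* of the variable $v_{c,i}$. Give the port $(i,a)$ the *type* $(v_{c,i},\,a+b_{c,i})$.

A variable $v$ that occurs in $d_v\le m$ constraints has $d_v$ ports of type $(v,0)$ and $d_v$ ports of type $(v,1)$. Independently for each $v$, pair these two sets by a uniformly random bijection, and merge each pair into a single vertex. Call the resulting graph $G$. The permutation $\pi$ acts within each copy as before.

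The graph $G$ is 16-regular and has $n=14m$ vertices. Only ports with the same index $i$ are merged, so the second coordinate of $i$ defines a bipartition.

*Completeness.* Suppose $f$ satisfies at least $(1-\eta)m$ constraints. For each satisfied constraint $c$, let $h\in H$ be the word with $(\ell_i(h))_i=z_c(f)$, and take the seven edges $e_{j,h}$ in the copy of $c$.

These edges use distinct ports, all with types of the form $(v,f(v))$. Each vertex of $G$ contains exactly one such port, so the edges form a matching. It is invariant under $\pi$ and has at least $7(1-\eta)m\ge(1-\epsilon)n/2$ edges.

*Soundness.* Suppose every assignment satisfies at most a $2^{-10}+\eta$ fraction of the constraints. Call a set $U$ of ports a *transversal* if it contains exactly one port of each vertex of $G$. Write $U_c$ for the part of $U$ in the copy of $c$, and define the random variable
$$Y=\sum_{U\text{ transversal}}\ \prod_c49^{s(U_c)}.$$
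The ports used by a matching $M$ of $G$ extend to a transversal $U$. Scores add over the copies, so $\mathsf{sc}(M)\le\sum_c s(U_c)$. Hence
$$Y\ge49^{\mathsf{sc}(M)}\quad\text{for every matching }M. \tag{3}$$
We bound $\mathbb E[Y]$ in three steps.

**Step 1: the probability of being a transversal.** A set $U$ can be a transversal only if, for each $v$, there is a number $k_v$ such that $U$ has $k_v$ ports of type $(v,0)$ and $d_v-k_v$ ports of type $(v,1)$. Call $(k_v)_v$ the *profile* of $U$, and put $p_v(0)=k_v/d_v$ and $p_v(1)=1-p_v(0)$.

Such a set is a transversal exactly when, for every $v$, its ports of type $(v,0)$ are paired with the ports of type $(v,1)$ outside $U$. For a given $v$, this has probability
$$\binom{d_v}{k_v}^{-1}\le(d_v+1)\,p_v(0)^{k_v}\,p_v(1)^{d_v-k_v}, \tag{4}$$
where $0^0=1$. The inequality holds because $k_v$ is a most likely outcome of the binomial distribution with parameters $d_v$ and $p_v(0)$.

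Give each slot of $v$ a weight as follows:

- $p_v(t)$, if $U$ contains just one of its ports and that port has type $(v,t)$;
- $\varphi/2$, if $U$ contains both ports;
- $1/(2\varphi)$, if $U$ contains neither.

Since $U$ contains $d_v$ ports from these $d_v$ slots, the last two cases occur equally often. A full slot and an empty slot together contribute $p_v(0)p_v(1)\le1/4$ to the monomial in (4), and their weights multiply to $1/4$. So the monomial is at most the product of the weights. Therefore
$$\Pr[U\text{ is a transversal}]\le(m+1)^{\sqrt m}\prod_{\text{slots}}\text{weight}. \tag{5}$$

**Step 2: summing over one profile.** For $A\subseteq\mathbb F_2$ and $t\in\mathbb F_2$, define
$$\psi(\emptyset,t)=\frac1{2\varphi},\qquad\psi(\{a\},t)=1_{a=t},\qquad\psi(\mathbb F_2,t)=\frac\varphi2.$$
For $z\in\mathbb F_2^I$, let
$$\Psi(z)=\sum_{U\subseteq I\times\mathbb F_2}49^{s(U)}\prod_{i\in I}\psi\big(\{a:(i,a)\in U\},\,z_i\big).$$

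Fix a profile, and draw an assignment $f$ by choosing each $f(v)$ independently from $p_v$. The 14 variables of a constraint $c$ are distinct. Thus $\mathbb E_f\Psi(z_c(f))$ is the sum, over all choices of $U_c$, of $49^{s(U_c)}$ times the weights of the 14 slots of $c$.

Apply (5) to the sets with this profile. Then, keeping the distributions $p_v$ fixed, enlarge the sum to all sets of ports. The contribution of the profile to $\mathbb E[Y]$ is at most
$$(m+1)^{\sqrt m}\prod_c\mathbb E_f\Psi(z_c(f))\le(m+1)^{\sqrt m}\left(\mathbb E_f\,\frac1m\sum_c\Psi(z_c(f))\right)^{m}, \tag{6}$$
by the AM–GM inequality.

**Step 3: using the soundness of Max-$C$.** The average of $\psi(A,t)$ over $t$ is $\varphi^{|A|-1}/2$. Hence the average of $\Psi$ over $\mathbb F_2^I$ is $Z$.

For $g\in H$, the maps $(i,a)\mapsto(i,a+\ell_i(g))$ and $e_{j,h}\mapsto e_{j,h+g}$ form an automorphism of the gadget that commutes with $\pi$. It preserves $s$, so $\Psi$ is constant on each coset of $C$.

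Now fix an assignment $f$ and a vector $w\in\mathbb F_2^I$. Flipping $f$ on every set $\mathcal V_i$ with $w_i=1$ adds $w$ to every $z_c(f)$. Soundness for the flipped assignment shows that at most a $2^{-10}+\eta$ fraction of the vectors $z_c(f)$ lie in $C+w$. Since $\Psi\ge0$, Lemma 5 gives
$$\frac1m\sum_c\Psi(z_c(f))\le(1+2^{10}\eta)\,Z\le\frac{33}{32}\cdot1093^7\le1100^7.$$

There are at most $(m+1)^{\sqrt m}$ profiles, so (6) yields
$$\mathbb E[Y]\le(m+1)^{2\sqrt m}\,1100^{7m}.$$
By (3) and Markov's inequality, the probability that some matching has score greater than $\gamma n=14\gamma m$ is at most
$$(m+1)^{2\sqrt m}\left(\frac{1100}{49^{2\gamma}}\right)^{7m}.$$
By (2), this is below $1/3$ for all sufficiently large $m$. ∎

It remains to prove the estimate for a single gadget.

*Proof of Lemma 5.* Let $M$ be a matching of the gadget, and let $T_j=\{h:e_{j,h}\in M\}$. Then $|T_j|\le2$. Two edges $e_{j,h}$ and $e_{j,h'}$ are disjoint exactly when $h+h'$ belongs to
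$$D_j=\{d\in H:d_j=1,\ d_{j+1}=0\}.$$
We have $|D_j|=4$ and $D_{j-1}\cap D_j=\emptyset$. The second fact implies $|T_{j-1}\cap T_j|\le1$. Let $u_j$ be the element of $T_{j-1}\cap T_j$ if there is one, and let $u_j=*$ otherwise. Then $|M\cap\pi(M)|$ is the number of indices $j$ with $u_j\ne*$.

The *outline* of $M$ consists of the sequence $(u_j)_j$ and the set of ports covered by $M$. It determines both $k=|M|$ and $r=|M\cap\pi(M)|$.

Charge each set $U$ to the outline of a matching that attains $s(U)$. The sum of $\varphi^{|U|}$ over all sets containing $2k$ given ports is $\varphi^{2k}(1+\varphi)^{28-2k}$. Since
$$\frac{(1+\varphi)^2}{2\varphi}=\frac{882}{41}\qquad\text{and}\qquad\xi:=\frac{49\varphi^2}{(1+\varphi)^2}=\frac1{36},$$
we obtain
$$Z\le\left(\frac{882}{41}\right)^{14}W,\qquad\text{where}\quad W=\sum_{\text{outlines}}\xi^k\,49^r. \tag{7}$$

We bound $W$ using transfer matrices $K_j$ indexed by $H\cup\{*\}$. Each of $u_j$ and $u_{j+1}$ is either $*$ or a member of $T_j$, which restricts the ports covered at position $j$. The entry $K_j(u_j,u_{j+1})$ sums $\xi^{|T_j|}$ over the possible sets of covered ports, with an extra factor $49$ when $u_{j+1}\ne*$.

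| $(u_j,u_{j+1})$ | Ports covered at position $j$ | $K_j(u_j,u_{j+1})$ |
|---|---|---|
| $(*,*)$ | none, one of four pairs, or all four | $1+4\xi+\xi^2$ |
| $(h,*)$ | the ends of $e_{j,h}$, or all four | $\xi+\xi^2$ |
| $(*,h)$ or $(h,h)$ | the ends of $e_{j,h}$, or all four | $49(\xi+\xi^2)$ |
| $(h,h')$ with $h+h'\in D_j$ | all four | $49\xi^2$ |

All other entries are zero. Every outline is counted, so $W\le\operatorname{tr}(K_0K_1\cdots K_6)$. We evaluate this trace using the characters of $H$. Put $a=49(\xi+\xi^2)$, and note that $36a=1813/36<51$.

Let $\chi$ be one of the 15 nontrivial characters, extended by $\chi(*)=0$. It is an eigenvector of every $K_j$, with eigenvalue
$$\lambda_j=a+49\xi^2\sum_{d\in D_j}\chi(d)>0.$$
Write $\chi_j(d)=(-1)^{d_j}$. The indicator of $D_j$ is $(1-\chi_j)(1+\chi_{j+1})/4$, so orthogonality gives
$$\sum_{d\in D_j}\chi(d)=4\left(1_{\chi=\chi_{j+1}}-1_{\chi=\chi_j}-1_{\chi=\chi_j\chi_{j+1}}\right).$$
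The first two terms cancel when we sum over $j$. Hence $\sum_j\lambda_j\le7a$, and $\prod_j\lambda_j\le a^7$ by AM–GM. Together, these characters contribute at most $15\,(51/36)^7$ to the trace.

The remaining two dimensions are spanned by the indicators of $\{*\}$ and of $H$. Every $K_j$ acts on this plane by the same matrix $Q$, where
$$36\,Q=\begin{pmatrix}1441/36&16\cdot1813/36\\ 37/36&2009/36\end{pmatrix}.$$
The diagonal entries of $36Q$ lie in $(40,40.1)$ and $(55.8,55.9)$. The product of its other two entries lies in $(828,829)$. Its characteristic polynomial is therefore positive at $0$, negative at $19$, and positive at $78$. So its eigenvalues lie in $(0,19)$ and $(19,78)$. Altogether,
$$36^7\,W\le78^7+19^7+15\cdot51^7<3.12\cdot10^{13}<85^7.$$
Finally, $(882/41)^2\cdot85/36<1093$, so (7) proves the lemma. ∎

## 4 The Permuted Perfect Matching Game

In the Permuted Perfect Matching game, the payoffs are given by (1), but both players must choose perfect matchings. Linear functions can still be optimized over either player's strategies in polynomial time. However, the players can no longer discard individual edges. This allows a direct encoding of constraints over large alphabets.

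**Theorem 6.** *Unless P = NP, Permuted Perfect Matching has no polynomial time $\alpha$-approximation for any constant $\alpha>0$, even on simple bipartite graphs.*

*Proof.* An instance of Label Cover consists of a bipartite graph with sides $A$ and $B$, an alphabet $\Sigma$, and a set of allowed pairs $R_{ab}\subseteq\Sigma^2$ for each edge $ab$. Let $\mathsf{opt}$ be the largest number of edges satisfied by a labeling. For every $\delta>0$, there is an alphabet for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\delta$ fraction can be satisfied [ALM+98, Raz98]. It therefore suffices to construct a game with equilibrium payoff exactly $2\,\mathsf{opt}$.

Number the triples $(ab,\sigma,\tau)$ with $(\sigma,\tau)\in R_{ab}$ from $1$ to $N$, where we may assume $N\ge1$. For each $w\in A\cup B$, create two terminals. Join them by internally disjoint paths $P_{w,\sigma}$, one for each $\sigma\in\Sigma$, each with $2N+1$ edges.

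A perfect matching of this component uses the odd-numbered edges of exactly one path and the even-numbered edges of all the others. Thus it selects a label for $w$. If $(ab,\sigma,\tau)$ is the $q$-th triple, let $\pi$ swap the $q$-th odd-numbered edge of $P_{a,\sigma}$ with the $q$-th odd-numbered edge of $P_{b,\tau}$.

Suppose $\pi$ is still undefined on $K$ edges. Choose $k$ with $\binom k2\ge K+k$, and add a component with edges $y_iz_j$ for $1\le i\le j\le k$. Its only perfect matching consists of the edges $y_iz_i$. Call its other edges *dead*. Let $\pi$ swap each of the $K$ remaining edges, and each edge $y_iz_i$, with its own dead edge. Let $\pi$ fix all other dead edges. The resulting graph is simple and bipartite, and no orbit of $\pi$ containing a dead edge ever pays the leader.

Suppose the players select labelings $\lambda_L$ and $\lambda_F$. The leader earns the number of edges satisfied by $(\lambda_L|_A,\lambda_F|_B)$ plus the number satisfied by $(\lambda_F|_A,\lambda_L|_B)$. This is at most $2\,\mathsf{opt}$.

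Conversely, let the leader commit to the perfect matching of an optimal labeling. The follower's unique best response is the same matching, and the leader earns $2\,\mathsf{opt}$. ∎

## A Hardness under Deterministic Reductions

A four-part version of the construction in [BHHS19] gives a weaker explicit constant under the assumption P $\ne$ NP.

**Observation 1.** *Unless P = NP, Permuted Matching has no polynomial time $\alpha$-approximation for any constant $\alpha>47/48$.*

*Proof.* Take an instance of 4-dimensional matching with parts $A_1,\dots,A_4$ and optimum $\nu$. For each tuple $(a_1,a_2,a_3,a_4)$, create edges $a_1a_2$ and $a_3a_4$, and let $\pi$ swap them. Committing to the edges of an optimal solution earns $2\nu$.

For any two matchings $M_L$ and $M_F$, the edges of $M_L\cap\pi(M_F)$ inside $A_1\cup A_2$ correspond to disjoint tuples. The same holds inside $A_3\cup A_4$. Hence a strategy of value $t$ yields, in polynomial time, at least $t/2$ disjoint tuples. An $\alpha$-approximation for the game thus gives one for 4-dimensional matching. For $\alpha>47/48$, this is NP-hard [CC06]. ∎

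## B A $(6/25-\epsilon)$ Approximate Solution for the Permuted Matching Game

Call a set $S$ of edges *compatible* if both $S$ and $\pi(S)$ are matchings. Let $\mathsf{Coop}(G,\pi)$ be the largest size of a compatible set. For any matchings $M_L$ and $M_F$, the set $M_F\cap\pi^{-1}(M_L)$ is compatible and has size $\mathsf U_L(M_L,M_F)$. So $\mathsf{Coop}(G,\pi)$ is the leader's best payoff with a cooperative follower, and
$$\mathsf{SE}(G,\pi)\le\mathsf{Coop}(G,\pi).$$

Blum et al. find a compatible set $S$ greedily, and mix $S$ and $\pi(S)$ with probabilities close to $2/3$ and $1/3$. We also mix two matchings. However, we first remove the one configuration that forces such uneven probabilities.

**Lemma 7.** *Given a compatible set $S$, one can compute in polynomial time a strategy of value at least $\frac25|S|$ that is supported on at most two matchings.*

*Proof.* Let $T=\pi(S)$. Color the edges of $S\setminus T$ blue and those of $T\setminus S$ red. Each component of $S\cup T$ is a single edge of $S\cap T$, an alternating path, or an alternating cycle. Two parallel edges count as a cycle.

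A *fork* is a component that is a path with colors red, blue, red. Let $F$ be the number of forks. Obtain a matching $S'$ from $S$ by replacing the blue edge of each fork with its two red edges, and by adding every red edge that forms a component on its own. The leader plays $S'$ with probability $3/5$ and $T$ with probability $2/5$.

We claim that $S'$ is a best response. Edges outside $S'\cup T$ have weight zero, so it suffices to check each component of $S'\cup T$. The claim is clear for a single edge of $S'\cap T$. Every other component is an unchanged component of $S\cup T$. If it has $j$ blue edges, then it either has at most $j$ red edges, or is a path with $j+1$ red edges and $j\ge2$.

In such a component, $S'$ has weight $3j/5$, and no matching with at most $j$ edges weighs more. The only possible larger matching consists of the $j+1$ red edges. Its weight is $2(j+1)/5\le3j/5$. This proves the claim.

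The value of the strategy is therefore at least $\sum_{e\in S\cap S'}x_{\pi(e)}$. This sum has $|S|-F$ terms, each at least $2/5$. The $2F$ red edges in forks have weight one. Only $F$ edges were removed from $S$, so at least $F$ of these red edges have their preimage in $S\cap S'$. The value is thus at least
$$\tfrac25(|S|-F)+\tfrac35F\ge\tfrac25|S|. \qquad ∎$$

**Theorem 8.** *Every instance of Permuted Matching satisfies $\mathsf{SE}(G,\pi)\ge\frac25\,\mathsf{Coop}(G,\pi)$, and the constant $2/5$ cannot be increased. For every fixed $\epsilon>0$, the game has a polynomial time $(6/25-\epsilon)$-approximation.*

*Proof.* The inequality follows by applying Lemma 7 to a largest compatible set.

For the algorithm, associate with each edge $e$ a four-element set. It consists of the endpoints of $e$ in one copy of the vertex set and the endpoints of $\pi(e)$ in a second copy. A set of edges is compatible exactly when the associated sets are pairwise disjoint. The algorithm of [Cyg13, FY14] for 4-set packing therefore finds a compatible set of size at least $(3/5-\epsilon)\,\mathsf{Coop}(G,\pi)$. Lemma 7 turns it into a strategy of value at least $(6/25-\epsilon)\,\mathsf{SE}(G,\pi)$.

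To show that $2/5$ is optimal, take $k$ disjoint blocks. Each block consists of a path with consecutive edges $f_1,e_1,f_2,e_3,f_3$ and a separate edge $e_2$. Add one star with $3k$ edges. For each block and each $i\in\{1,2,3\}$, choose a different star edge $g$, and give $\pi$ the cycle $e_i\mapsto f_i\mapsto g\mapsto e_i$. The edges $e_i$ form a compatible set, so $\mathsf{Coop}(G,\pi)\ge3k$.

Fix a strategy $X$ and a best response $M$. Each player uses at most one star edge, so the terms of the leader's payoff that involve the star total at most $2$. Apart from these terms, each block contributes
$$t=\sum_{i:\,e_i\in M}x_{f_i}.$$
There are three cases.

- If neither $e_1$ nor $e_3$ is in $M$, then $t\le x_{f_2}\le1$.
- If exactly one is in $M$, say $e_1$, then the follower could replace it by $f_1$. Hence $x_{f_1}\le x_{e_1}$, and $t\le x_{e_1}+x_{f_2}\le1$.
- If both are in $M$, then the follower could replace them by $f_1,f_2,f_3$. Let $t'=x_{f_1}+x_{f_2}+x_{f_3}$. We have
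$$t'\le x_{e_1}+x_{e_3}\le2-\max\{x_{f_1},x_{f_2}\}-\max\{x_{f_2},x_{f_3}\}\le2-\tfrac23t',$$
so $t\le t'\le6/5$.

Thus $\mathsf{SE}(G,\pi)\le6k/5+2$, and the ratio $\mathsf{SE}/\mathsf{Coop}$ tends to $2/5$ as $k$ grows. ∎
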